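# The Cost of Summing Walks: Nearly Tight Bounds for Walk-Sum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gauss-Jacobi iteration, Embedded Trees, Gaussian belief propagation and Gaussian elimination all compute the mean of a walk-summable model by collecting walks in its graph. We ask what the best way of collecting them costs. We count the gates of a program that forms unions, concatenations and repetitions of walk-sets, and we do not charge for choosing the program. Let the model have $n$ vertices, $m$ edges and walk-summability margin $1/\tau$. On every regular expander there is an attractive model on which halving the error takes $\Omega(m\min\{\tau,n\}/\log^7(n\tau))$ gates. For $\tau\le n$, no adaptive choice of subgraphs can therefore beat Gauss-Jacobi on this model by more than a polylogarithmic factor. Conversely, adaptively chosen overlapping subgraphs solve every walk-summable model to accuracy $\varepsilon$ with $mn^{1+o(1)}\log(\tau/\varepsilon)$ gates. Our method also gives a superlinear bound for some models on subgraphs of three-dimensional grids. On the complete graph, it gives a bound of $n^{3-o(1)}$ for any monotone circuit that approximates one mean within a constant factor in all attractive models. The same bound holds for $(\min,+)$ circuits that compute one shortest-path distance.

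## 1 Introduction

The mean of a Gaussian graphical model can be written as a weighted sum over walks in its graph. In a walk-summable model the sum converges absolutely, so the walks may be collected in any order [3]. Many inference methods differ only in the order they use. Examples are Gaussian belief propagation [3], the Embedded Trees (ET) iteration [4], its block-tree variants [5], and feedback message passing [6].

Chandrasekaran, Johnson and Willsky [1, 2] proposed to optimize this order. They proved that ET converges for every sequence of subgraphs in a walk-summable model. They then chose each tree or thin hypertree so as to collect much of the remaining weight, observed large speedups, and asked how to plan several iterations jointly. Behind their question lies a more basic one: how fast can an algorithm of this kind be, if its choices are as good as possible?

We answer this in the worst case, up to a factor $n^{o(1)}$, whenever $\log\tau=n^{o(1)}$. Here $\tau=1/(1-\varrho(\bar R))$, where $\bar R$ holds the absolute partial correlations. The number of operations on walk-sets needed for constant relative error is

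$$m\cdot\min\{\tau,n\}\cdot n^{\pm o(1)}.$$

The lower bound (Theorem 1) holds on regular expanders of every degree. It allows subgraphs of any treewidth, unlimited lookahead, and reuse of intermediate results. The upper bound for $\tau>n$ (Theorem 2) comes from a new algorithm that adapts a family of overlapping subgraphs to the model. On a sparse graph with polynomial $\tau$, it uses $n^{2+o(1)}$ operations, where elimination may need order $n^3$. Neither bound counts the work of selecting subgraphs.

We also extend the lower bound to heterogeneous three-dimensional grid models (Corollary 2) and, on the complete graph, to monotone circuits with no walk-sum interpretation (Theorem 3). The latter argument shows that the Bellman-Ford algorithm is optimal on the complete graph, up to $n^{o(1)}$, among $(\min,+)$ circuits for a single shortest-path distance.

Our programs are Tarjan's path expressions [7], with shared subexpressions. Earlier lower bounds concern exact computation or narrower methods: elimination orders [8], exact monotone computation [9], all-pairs path comparison [10], and single-vertex relaxation [11]. An approximate algorithm may discard whichever walks it finds inconvenient, so we need a bound that applies to a *typical* walk. Jukna and Schnitger [12] proved optimality results for Bellman-Ford in switching networks, where each addition has an input as one argument. We know of no earlier superquadratic bound for general $(\min,+)$ circuits for that problem.

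These bounds concern a family of methods. The hard models are diagonally dominant, so the solver of Spielman and Teng [13], which is outside this family, handles them in nearly linear time. Our results show that no reordering of walks can match it in general.

## 2 Background

Let $\mathcal G=(V,\mathcal E)$ be a connected graph with $n\ge2$ vertices and $m$ edges. A Gaussian model on $\mathcal G$ has potential vector $h$ and information matrix $J=I-R$, where $R$ is symmetric and supported on $\mathcal E$. Its mean is $x=J^{-1}h$. The model is *attractive* if $R\ge0$ entrywise. We write $C$ for absolute constants, and put

$$\xi=\exp\sqrt{\log n\,\log\log n}=n^{o(1)}.$$

Statements involving $\xi$ are for large $n$.

### 2.1 Walk-sums

Let $\bar R$ be the entrywise absolute value of $R$, and let $\rho$ be its spectral radius. The model is *walk-summable* if $\rho<1$ [3]. We assume this throughout, and set $\tau=1/(1-\rho)$.

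Add a terminal $\partial$, with a one-way edge of weight $h_u$ from each $u\in V$ to $\partial$. Every other step $u\to v$ has weight $R_{uv}$. The weight of a walk is the product of the weights of its steps, and $\phi(\mathcal W)$ is the total weight of a set of walks $\mathcal W$. Then

$$x_u=\phi(\{\text{all walks from }u\text{ to }\partial\}),$$

and the sum converges absolutely. Our walks are those of [1] read backwards.

### 2.2 Walk-sum programs

A *walk-sum program* is a sequence of gates. Each gate has a type $(u,v)\in V\times(V\cup\{\partial\})$ and holds a set of walks from $u$ to $v$. There is an input gate for every single step, and one for the length-zero walk at each vertex of $V$. Every other gate applies one of three operations to earlier gates.

| Operation | Types of arguments | Numerical operation |
|---|---|---|
| union | $(u,v)$ and $(u,v)$ | $a+b$ |
| concatenation $\otimes$ | $(u,v)$ and $(v,w)$ | $ab$ |
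| star (concatenate any number of members) | $(u,u)$ | $1/(1-a)$ |

The *size* $N$ is the number of gates, including inputs, so $N\ge m+n$. The output $\mathcal O_u$ at $u$ is a gate of type $(u,\partial)$, or the empty set.

A program is *unambiguous* if its unions are disjoint and its concatenations and stars produce each walk in only one way. In that case the numerical value of each gate is the walk-sum of its set, and the program returns $\widehat x_u=\phi(\mathcal O_u)$.

**Examples.** We start all iterations from zero.

- A Gauss-Jacobi or Gauss-Seidel sweep takes $O(m)$ gates. So does a round of Gaussian belief propagation, by the walk-sum form of its messages [3].
- Gaussian elimination on $k$ vertices is Kleene's algorithm, which is unambiguous and takes $O(k^3)$ gates [7].
- An ET iteration as defined in [1], with a zero-diagonal cutting matrix and a subgraph of treewidth $w$, takes $O(m+nw^2)$ gates.

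An adaptive algorithm, run on a particular model, executes a particular program. A lower bound on program size therefore covers every rule for choosing subgraphs.

## 3 Walk-Sum Analysis and a Lower Bound for All Programs

We forget everything about a program except the order of its gates and the vertices at which they join walks. We then show that a short list of such joins cannot assemble a long random walk.

A *scheme* of length $N$ and width $q$ is a list $\Sigma_1,\dots,\Sigma_N$, where each $\Sigma_a$ is a set of at most $q$ triples from $V\cup\{\partial\}$. Given $X_1,\dots,X_T\in V$, put $X_0=X_{T+1}=\partial$. The scheme *parses* this sequence if there is a binary tree of intervals with the following properties.

- The root is $[0,T+1]$, and the leaves are the steps $[i,i+1]$.
- Each internal node $[i,k]$ has children $[i,j]$ and $[j,k]$, and has a label $a$ with $(X_i,X_j,X_k)\in\Sigma_a$.
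- Labels never decrease on the way to the root.

Let $1\le\Delta\le n$ and let $t\ge1$ be an integer. A random sequence $X_1,\dots,X_T$ is *$(\Delta,t)$-dispersed* if both it and its reversal satisfy, for all $v$ and all $i<j$,

$$\Pr(X_j=v\mid X_1,\dots,X_i)\le\frac1\Delta,\qquad \Pr(X_j=v\mid X_1,\dots,X_i)\le\frac2n\ \text{ if } j-i\ge t,$$

and if $\Pr(X_j=v)\le 2/n$ for all $j$ and $v$.

**Proposition 1** *A scheme of length $N$ and width $q$ parses a $(\Delta,t)$-dispersed sequence of length $T$ with probability at most*

$$Cq^2t^4\log^2(nT)\,\frac{N+n\Delta}{n\Delta\,\min\{T,n\}}.\tag{1}$$

The idea is that a long interval can keep growing at one end only by using up gates that mention the vertex at its other end. The terminal may appear in all $N$ entries, but a typical vertex appears in only $O(qN/n)$ of them.

**Proof**: Put $M=n\Delta$. We may assume $N\le n^3$, since otherwise (1) exceeds 1. Let $\lambda$ be the least integer with $3^\lambda\ge2n^7(T+1)^2$, so that $\lambda=O(\log(nT))$. Set

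$$\ell=2t,\qquad L=3\ell\lambda,\qquad \beta=\Big\lfloor\frac{M}{6q\ell^2L}\Big\rfloor .$$

If $\beta=0$, then $n\le M<6q\ell^2L$, and again (1) exceeds 1. So assume $\beta\ge1$, which gives $1/\beta\le12q\ell^2L/M$.

*Runs*: Fix a time $k\ge1$. Let $F\subseteq V\times V$ be determined by $X_1,\dots,X_k$, with $|F|\le M/(6\ell^2)$. An *$F$-run from $k$* is a sequence of times $k=k_0<\dots<k_r\le T$ such that the gaps are at most $\ell$, each pair $(X_{k_i},X_{k_{i+1}})$ is in $F$, and $k_r\ge k+L$. We claim that such a run exists with probability at most $3^{-\lambda}$.

We may assume $k+L\le T$. For $p=1,\dots,\lambda$, let $E_p$ be the event that $(X_j,X_{j+d})\in F$ for some $j,d$ with

$$k+(3p-2)\ell\le j<k+(3p-1)\ell,\qquad 1\le d\le\ell .$$

A run cannot skip $\ell$ consecutive times, so it forces every $E_p$. The event $E_p$ is determined by time $k+3p\ell$. Given the sequence up to time $k+3(p-1)\ell$, its probability is at most $\ell^2|F|\cdot(2/n)(1/\Delta)\le1/3$. This proves the claim.

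*The exceptional event*: For $s\in V\cup\{\partial\}$ and a set $I$ of indices, let $N_s(I)$ be the number of $a\in I$ such that $\Sigma_a$ contains a triple beginning with $s$. Let $F_s(I)$ be the set of $(v,w)\in V\times V$ with $(s,v,w)\in\Sigma_a$ for some $a\in I$. For times $0\le i<k\le T$ and an interval $I$ of indices, consider

$$F=\bigcup\big\{F_{X_j}(I):\ j\ge0,\ \ i-L<j\le i,\ \ N_{X_j}(I)\le\beta\big\}.\tag{2}$$

This set is determined by time $k$, and $|F|\le Lq\beta\le M/(6\ell^2)$.

Call the sequence *exceptional* if some choice of $(i,k,I)$ admits an $F$-run from $k$, or if this happens after reversing both the sequence and all triples. By the claim, the probability of being exceptional is at most $2(T+1)^2N^23^{-\lambda}\le1/n$.

*Shape of the tree*: Fix a parse tree of a sequence that is not exceptional. Call a node *long* if its length exceeds $\ell$ or if it contains the first or last step. Call it *short* otherwise. The long nodes form a subtree containing the root. A long internal node is a *seed*, an *extension* or a *merge* according as it has zero, one or two long children. An extension adds at most $\ell$ steps to one end of its long child.

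Let $Z$ be the number of seeds. The leaves of the long subtree are the seeds and the two end steps, so there are $Z+1$ merges. The extensions therefore form at most $2Z+3$ maximal upward paths.

Cut each such path, from the bottom, into *stretches*. A stretch starts from the long child of its lowest node. It becomes *complete*, and ends, as soon as one end of the interval has moved by at least $L$. Each path has at most one incomplete stretch, and every stretch adds at most $3L$ steps.

Let $W$ be the number of complete stretches. Every step is an end step, lies in a seed, or is added by an extension. Hence $T+1\le2+2\ell Z+3L(W+2Z+3)$, and so

$$T\le3LW+10L(Z+1).\tag{3}$$

*Charging*: Consider a complete stretch that starts from $[i,k]$ and is completed by its right end. Let $a\le a'$ be the labels of its lowest and highest nodes. The left end moves by less than $L$ during the stretch, so every node in it has its left endpoint in $(i-L,i]$.

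Suppose that each of these left endpoints $j$ satisfied $N_{X_j}([a,a'])\le\beta$. Then the successive right endpoints would form an $F$-run from $k$, for the set (2) with $I=[a,a']$. This is excluded. So some node of the stretch has a left endpoint $j$ with $N_{X_j}([a,a'])>\beta$, and hence with

$$N_{X_j}([a,a'))\ge\beta .$$

Charge the stretch to the time $j$.

Two stretches charged to $j$ contain nodes with a common left endpoint, and such nodes are nested. Since each extension has only one long child, one of the two stretches lies entirely above the other. Their half-open label ranges are therefore disjoint. It follows that at most $N_{X_j}([1,N])/\beta$ stretches are charged to $j$.

Stretches completed by their left end are treated symmetrically. Thus $W\le Y/\beta$, where $Y$ is the sum of $N_{X_j}([1,N])$ over $0\le j\le T+1$, plus the same sum for the reversed triples.

*Averaging*: Since $\sum_sN_s([1,N])\le qN$, we have $\mathbb EY\le4N+4qNT/n$.

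Each seed gives times $1\le i<j<k\le T$ for which $(X_i,X_j,X_k)$ occurs in the scheme, both gaps are at most $\ell$, and one gap exceeds $t$. Let $Z'\ge Z$ count all such triples of times. Then

$$\mathbb EZ'\le T\ell^2\cdot qN\cdot\frac2n\cdot\frac2n\cdot\frac1\Delta=\frac{4T\ell^2qN}{nM}.$$

Neither $Y$ nor $Z'$ depends on the tree. By (3) and Markov's inequality, the probability of being parsed is at most

$$\frac1n+\frac{3L}{\beta}\Big(\frac{4N}T+\frac{4qN}n\Big)+\frac{40L\ell^2qN}{nM}+\frac{10L}T .$$

Substituting the values of $\ell$ and $L$ and the bound on $1/\beta$ gives (1). $\square$

Now let $\mathcal G$ be $\Delta$-regular with adjacency matrix $A$. Say that $\mathcal G$ *mixes in time $t$* if every entry of $(A/\Delta)^t$ is at most $2/n$. By a *regular expander* we mean a graph for which all eigenvalues of $A/\Delta$ but one have absolute value at most a fixed constant below 1. Such graphs mix in time $O(\log n)$, and they range in density from cubic graphs to complete graphs [14].

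**Theorem 1** *Let $\mathcal G$ be $\Delta$-regular and mix in time $t$. For $\tau>1$, take $R=(1-1/\tau)A/\Delta$ and $h=\mathbf 1$. Every walk-sum program of size $N$ satisfies*

$$\frac{\sum_u\phi(\mathcal O_u)}{\sum_ux_u}\le Ct^4\log^3(n\tau)\,\frac{N}{m\min\{\tau,n\}}.\tag{4}$$

*In particular, on a regular expander, an unambiguous program with $\|\widehat x-x\|_2\le\frac12\|x\|_2$ has size $\Omega\big(m\min\{\tau,n\}/\log^7(n\tau)\big)$.*

**Proof**: Form a scheme of width 1 with one entry per gate. A concatenation of types $(u,v)$ and $(v,w)$ contributes $(u,v,w)$. A star at $u$ contributes $(u,u,u)$. The other entries are empty.

By induction, every walk of positive length held by gate $a$ has a parse tree with labels at most $a$. For a concatenation or a star, we discard factors of length zero and join the others from left to right, using label $a$. Append $n$ further entries $(\partial,u,\partial)$. The scheme now parses the vertex sequence of every output walk.

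We have $x=\tau\mathbf 1$. A walk $X_1\cdots X_T\partial$ has weight $(\rho/\Delta)^{T-1}$. After division by $n\tau$, this is its probability when $T$ is geometric with mean $\tau$ and $X$ is an independent stationary simple random walk. So the left side of (4) is at most the probability that this walk is parsed.

Given $T$, the walk is $(\Delta,t)$-dispersed, by the Markov property and reversibility. Jensen's inequality gives $\mathbb E\log^2(nT)=O(\log^2(n\tau))$. Since $\Pr(T=k)\le1/\tau$, we also have

$$\mathbb E\frac{\log^2(nT)}T\le\sum_{k\le\tau}\frac{\log^2(n\tau)}{k\tau}+\frac{\mathbb E\log^2(nT)}\tau=O\Big(\frac{\log^3(n\tau)}\tau\Big).$$

Averaging (1) over $T$, with $n\Delta=2m$ and $N\ge m+n$, proves (4). Finally, $x$ is constant, so relative $\ell_2$ error at most $1/2$ makes the left side of (4) at least $1/2$. $\square$

For comparison, $k\le\tau$ Gauss-Jacobi sweeps use $O(km)$ gates and collect a fraction $\Theta(k/\tau)$ of the weight. On expanders with $\tau\le n$, inequality (4) says that no program collects weight at a better rate, apart from logarithmic factors.

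## 4 Adaptive algorithms

The lower bound stops growing at $\tau=n$. We now show that the true cost does so too, up to small factors, in every walk-summable model.

The difficulty is that walks can circulate for a long time in strongly coupled regions, which may be nested and may have large treewidth. We give each vertex a subgraph from which a walk, having left, is unlikely to return soon. The random hubs below follow Ullman and Yannakakis [15]. The subgraphs are analogues, for hitting probabilities, of the clusters of Thorup and Zwick [16], from whom we also take the idea of promoting the centers of large clusters. Moving from one exit point to the next is a discrete form of Muller's walk on spheres [17].

Fix a positive vector $b$ and let $s=(I-\bar R)^{-1}b$. Define a Markov chain, absorbed at $\partial$, by

$$P(u,v)=\bar R_{uv}s_v/s_u,\qquad P(u,\partial)=b_u/s_u .$$

If $|h|\le b$, the absolute weight of a walk from $u$ to $\partial$ is at most $s_u$ times its probability. From any start, the expected number of visits to $v$ is at most $((I-\bar R)^{-1})_{vv}\le\tau$. The expected lifetime is thus at most $n\tau$.

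Consider nested sets $V=V_0\supseteq V_1\supseteq\dots\supseteq V_H=\emptyset$. A vertex $z\in V_i\setminus V_{i+1}$ has *level* $i$. For such $z$, let $p(u,z)$ be the probability that the chain started at $u$ visits $z$ before $V_{i+1}$, counting time zero. The *ball* of $z$ is

$$B_z=\{u\in V:p(u,z)>1/2\}.$$

It contains $z$ and avoids $V_{i+1}$. Put $K=\lceil\xi\rceil$, $\Gamma=1+\lceil K\log(4n^2)\rceil$ and $Q=2\Gamma+1$.

**Proposition 2** *The sets can be chosen so that, for each $i<H$:*

1. *$|V_{i+1}|\le3|V_i|/K$;*
2. *for every $u$, the sum of $p(u,z)$ over vertices $z$ of level $i$ is at most $\Gamma$, so $u$ lies in at most $2\Gamma$ balls of that level;*
3. *$|B_z\cap V_i|\le2K\Gamma$ for every $z$ of level $i$.*

**Proof**: Given $V_i$, form $V'$ by keeping each of its vertices independently with probability $1/K$. Let $D$ be the number of distinct vertices of $V_i$ that the chain visits before $V'$. Conditioning first on the trajectory gives

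$$\mathbb E_{V'}\Pr\nolimits_u(D\ge\Gamma\mid V')\le(1-1/K)^{\Gamma}\le\frac1{4n^2}.$$

So with probability at least $3/4$, we have $\Pr_u(D\ge\Gamma\mid V')\le1/n$ for every $u$. Since $D\le n$, this implies $\mathbb E_u[D\mid V']\le\Gamma$. With probability at least $1/2$, we have $|V'|\le2|V_i|/K$. Fix $V'$ with both properties.

If we take $V_{i+1}=V'$, then property 2 holds, and hence $\sum_z|B_z\cap V_i|\le2\Gamma|V_i|$. At most $|V_i|/K$ vertices $z$ then violate property 3. Add them to $V'$ to obtain $V_{i+1}$. This can only decrease the remaining probabilities $p(u,z)$, so all three properties hold. $\square$

Property 1 gives $(K/3)^{H-1}\le n$. Since $Q=O(K\log n)$, it follows that

$$Q^H\le Qn\,(C\log n)^{H}=n\,\xi^{O(1)}.\tag{5}$$

For $z\in U\subseteq V$, a *jump in $U$ from $z$* is a walk that starts at $z$ and ends at its first vertex outside $B_z\cap U$. A walk that starts in $U$ and ends on first leaving $U$ splits uniquely into jumps in $U$.

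**Proposition 3** *Let $U\subseteq V\setminus V_i$, and let $k\ge1$ be an integer. From any start in $U$, the probability that the chain makes more than $2kQ^i$ jumps before leaving $U$ is at most $2^{-k}$.*

**Proof**: Balls of level below $j$ avoid $V_j$. So the chain first reaches $V_j$ or leaves $U$ either at time zero or at the end of a jump. Let $a_j$ be the largest expected number of jumps up to that time, over all starts in $U$. Then $a_0=0$.

Run the chain from $u$ until it reaches $V_{j+1}$ or leaves $U$. Let $z$ have level $j$. A jump from $z$ occurs with probability at most $p(u,z)$. Each such jump ends outside $U$ or outside $B_z$, so it is followed by another jump from $z$ with probability at most $1/2$. The expected number of jumps from vertices of level $j$ is therefore at most $2\sum_zp(u,z)\le2\Gamma$.

Before the first of these jumps, and after each one, there is a batch of jumps from lower levels. By the strong Markov property, each batch has conditional expected size at most $a_j$. Hence $a_{j+1}\le2\Gamma+(2\Gamma+1)a_j$, which gives $a_i<Q^i$.

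Since $U$ avoids $V_i$, Markov's inequality shows that each group of $2Q^i$ jumps leaves $U$ with conditional probability at least $1/2$. $\square$

This number of jumps does not depend on $\tau$. It remains to compute the walk-sums of the jumps cheaply.

**Theorem 2** *For every walk-summable model, every positive vector $b$ and every $0<\varepsilon\le1/2$, there is an unambiguous walk-sum program of size $mn\,\xi^{O(1)}\log(\tau/\varepsilon)$ such that*

$$|\widehat x-x|\le\varepsilon\,(I-\bar R)^{-1}b\quad\text{entrywise, whenever }|h|\le b.$$

*The program depends only on $\bar R$, $b$ and $\varepsilon$.*

**Proof**: Put $\operatorname{vol}(U)=\sum_{u\in U}(1+\deg u)$ and $I_i=2kQ^i$, where $k$ is chosen below.

For $U\subseteq V\setminus V_i$ we define a procedure $\mathrm{Prepare}(U,i)$. For each $z\in U$ and each possible exit $y$ from $B_z\cap U$, it builds a gate $\mathcal J_U(z,y)$ holding some of the jumps in $U$ from $z$ to $y$. Gates that would be empty are omitted. By Proposition 2, the number of pairs $(z,y)$ is at most

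$$\sum_{z\in U}\operatorname{vol}(B_z\cap U)\le2\Gamma H\operatorname{vol}(U).\tag{6}$$

*Construction*: Take $z\in U$, of level $j<i$, and set

$$D=B_z\cap U,\qquad S=D\cap V_j,\qquad U'=D\setminus V_j .$$

Then $z\in S$ and $|S|\le2K\Gamma$. If $U'\ne\emptyset$, call $\mathrm{Prepare}(U',j)$.

An *excursion* is a walk of positive length that starts in $S$, has all its interior vertices in $U'$, and ends outside $U'$. For each $a\in S$, let $\mathcal A_0(y)$ hold the single step $a\to y$, and compute

$$\mathcal A_{r+1}(y)=\bigcup_{v\in U'}\mathcal A_r(v)\otimes\mathcal J_{U'}(v,y),\qquad 0\le r<I_j .$$

For $y\notin U'$, the set $\bigcup_r\mathcal A_r(y)$ consists of excursions from $a$ to $y$.

Every jump in $U$ from $z$ splits uniquely into excursions that end in $S$, followed by one that ends outside $D$. Apply Kleene's algorithm on $S$, using the computed sets of excursions as edges, and then append the computed final excursions. This defines $\mathcal J_U(z,y)$.

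The full program calls $\mathrm{Prepare}(V,H)$. It then starts from empty sets and performs $I_H$ simultaneous updates

$$\mathcal O_z\leftarrow\mathcal J_V(z,\partial)\cup\bigcup_{y\in V}\mathcal J_V(z,y)\otimes\mathcal O_y .\tag{7}$$

The splittings into jumps and into excursions are unique, so the program is unambiguous.

*Size*: By (6), the work for one vertex $z$ of level $j$, apart from its recursive call, is

$$O\big(|S|\,I_j\Gamma H\operatorname{vol}(D)+|S|^3\big)\le cQ^j\operatorname{vol}(D),\qquad c=O(kHK^3\Gamma^3).$$

Let $w_i$ be the largest cost of $\mathrm{Prepare}(U,i)$ per unit of $\operatorname{vol}(U)$, with $w_0=0$. Each vertex lies in at most $2\Gamma=Q-1$ balls of each level, so

$$w_i\le(Q-1)\sum_{j<i}(w_j+cQ^j).$$

Induction gives $w_i\le ciQ^i$. The updates (7) cost $O(I_H\Gamma H\operatorname{vol}(V))$. Since $\operatorname{vol}(V)=O(m)$, equation (5) bounds the total size by $kmn\,\xi^{O(1)}$.

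Similarly, the total volume of the sets $U$ over all calls is at most $Q^H\operatorname{vol}(V)$. So there are $n^{O(1)}$ calls, whatever the value of $k$.

*Accuracy*: Call a trajectory *good* if, for every call $\mathrm{Prepare}(U,i)$ and every time at which it is in $U$, its continuation leaves $U$ within $I_i$ jumps in $U$. By Proposition 3 and the bound on the lifetime, a trajectory fails to be good with probability at most $n\tau\cdot n^{O(1)}2^{-k}$. This is at most $\varepsilon$ for some $k=O(\log(n\tau/\varepsilon))$.

We claim that $\mathrm{Prepare}(U,i)$ collects every jump in $U$ that occurs as a portion of a good trajectory. Each excursion of such a jump consists of one step followed by at most $I_j$ jumps in $U'$. These jumps are collected by induction on $i$, so the excursion is collected too. The claim follows.

Consequently $\mathcal O_u$ contains every good trajectory from $u$. The missing walks have absolute weight at most $\varepsilon s_u$. $\square$

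Update (7) is an embedded subgraph iteration. Up to the truncation above, it replaces $\widehat x_z$ by the mean at $z$ in the subgraph on $B_z$, given the current estimates outside. Each vertex lies in $n^{o(1)}$ of these subgraphs. They can be found in expected polynomial time, because the hitting probabilities solve linear systems. In an attractive model with $h>0$, the choice $b=h$ gives relative error $\varepsilon$ at every vertex.

**Corollary 1** *Let $\log\tau=n^{o(1)}$. Every walk-summable model has an unambiguous program of size $m\min\{\tau,n\}\,n^{o(1)}$ with $\|\widehat x-x\|_2\le\frac12\|x\|_2$ for all $h$. On every regular expander, some attractive model with the given $\tau$ requires size $m\min\{\tau,n\}\,n^{-o(1)}$.*

**Proof**: After $\lceil\tau\rceil$ Gauss-Jacobi sweeps the relative error is at most $\rho^{\tau}<1/2$. Alternatively, apply Theorem 2 with $b=\mathbf 1$ and $\varepsilon=1/(4\tau\sqrt n)$. By linearity in $h$, the error is then at most $\varepsilon\tau\sqrt n\,\|h\|_\infty$, and $\|h\|_\infty\le\|Jx\|_2\le2\|x\|_2$. The lower bound is Theorem 1. $\square$

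## 5 Extensions of the lower bound

### 5.1 Grid models

A model on a regular spatial grid can contain a subdivided expander if its couplings are allowed to vary.

**Corollary 2** *For all large $k$ there is an attractive model on a subgraph of the $k\times k\times k$ grid, with $\tau\le k^{O(1)}$, on which every unambiguous program with relative error at most $1/2$ at each vertex has size $\Omega(k^4/\log^7k)$.*

Up to logarithms, this is the $4/3$ power of the number of grid points.

**Proof**: Every graph of maximum degree at most six on $\nu$ vertices has a subdivision in a three-dimensional grid of side $O(\sqrt\nu)$ [18]. Embed a cubic expander with $\nu=\Theta(k^2)$ vertices in this way. Call its vertices *branch vertices* and its subdivided edges *wires*.

Give conductance $d$ to each edge of a wire of length $d$. Let $J$ be the resulting Laplacian, with $3/\nu$ added to the diagonal at branch vertices. Let $h$ equal $3/\nu$ at branch vertices and zero elsewhere. Rescale to unit diagonal. The graph is connected and all nonzero weights lie between $k^{-O(1)}$ and $k^{O(1)}$, so $\tau\le k^{O(1)}$.

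The weight of a walk from $u$ to $\partial$, divided by $x_u$, is its probability for the random walk on this network, in which each branch vertex is joined to $\partial$ with conductance $3/\nu$. Start at a uniformly random branch vertex. The program collects the trajectory with probability at least $1/2$.

Record the branch vertices visited, omitting immediate repeats. Each wire has effective conductance 1. The record $X$ is therefore a stationary simple random walk on the expander, with an independent geometric length of mean $\nu+1$.

Take the scheme from the proof of Theorem 1. In each triple, replace every interior vertex of a wire by either end of that wire. This gives a scheme of width at most 8. Given a parse tree of the trajectory, map each time to the current position in the record, and discard the intervals that collapse to a point. The result is a parse tree of $X$ for the new scheme. Averaging (1) as in Theorem 1 now gives $1/2\le CN\log^7\nu/\nu^2$. $\square$

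### 5.2 Circuits without a walk-sum interpretation

A *monotone circuit* has as inputs the variables $R_{uv}=R_{vu}$ and $h_u$, and arbitrary nonnegative constants. Its operations are $a+b$, $ab$ and $1/(1-a)$, the last applied only when $a$ has constant term below 1. There are no types, and general division is not allowed. Each gate computes a power series with nonnegative coefficients, whose monomials need not be walks.

Proposition 1 still applies if one such circuit must serve all attractive models. We need the spread lemma [19, 20]. Its use follows the tradition of sunflower arguments for monotone circuits [21, 22].

**Spread lemma.** *There is a constant $C_0$ such that the following holds for large $n$. Let $\mathcal H$ be a nonempty family of nonempty subsets of an $n$-element set, with repeats allowed. If every set $U$ is contained in at most a fraction $(C_0\log n)^{-|U|}$ of the members of $\mathcal H$, then $\mathcal H$ has two disjoint members.*

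Indeed, by [20, Theorem 1.6], a random half of the ground set contains a member with high probability, and so does its complement.

**Theorem 3** *Let $o$ be a vertex of the complete graph on $n+1$ vertices. Suppose that, for some constant $c$, the output $f$ of a monotone circuit satisfies $x_o/c\le f\le cx_o$ for all sufficiently small nonnegative $R$ and $h$. Then the circuit has at least $n^3\xi^{-O(1)}$ gates.*

*The same bound holds for every circuit of $\min$ and $+$ gates that computes the distance between two given vertices of the complete graph on $n+2$ vertices, for all nonnegative edge lengths.*

Gaussian elimination and Bellman-Ford give the corresponding upper bounds of $O(n^3)$.

**Proof**: In this proof, $V$ is the set of the $n$ vertices other than $o$. We regard $h_u$ as the variable of the edge $\{u,\partial\}$. Let $N$ be the number of gates. We may assume $N\le n^3$.

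*Monomials*: The output has two properties.

- (a) The edges of every monomial of $f$ contain a path from $o$ to $\partial$.
- (b) Every simple path from $o$ to $\partial$ is a monomial of $f$.

If (a) failed for some monomial, making only its variables positive would give $f>0=x_o$. For (b), take a path with $d$ edges, set its variables to $\delta$, and set all others to zero. Then $x_o\ge\delta^d$. By (a), all surviving monomials are multiples of the path. If the path itself were absent, we would have $f=O(\delta^{d+1})$, a contradiction as $\delta\to0$.

For a $(\min,+)$ circuit, call the two vertices $o$ and $\partial$, and read $\min$ as addition and $+$ as multiplication. Property (a) follows by giving length 0 to the edges of a monomial and length 1 to all others. Property (b) then follows by giving length 1 to the edges of a path and a very large length to all others. From now on we use only (a) and (b).

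*Splits*: Let $T=\lfloor n/\xi\rfloor$. Let $\pi$ be the path $o,X_1,\dots,X_T,\partial$, where the $X_i$ are uniformly random distinct vertices of $V$. The sequence $X$ is $(n/2,1)$-dispersed.

For a gate $g$, call a set $S$ of edges of $\pi$ a *$g$-split* if $S$ is a monomial of $g$, and $(\pi\setminus S)\cdot S'$ is a monomial of $f$ for every monomial $S'$ of $g$. An *end* of $S$ is a vertex incident to exactly one edge of $S$.

We claim that for each $g$ there is a set $Z_g\subseteq V$ of size $\xi^{O(1)}$ with the following property. With probability at least $1-n^{-4}$, every $g$-split of $\pi$ has all its ends in $Z_g\cup\{o,\partial\}$.

*Proof of the claim*: We build $Z_g$ greedily, starting from the empty set. Let $\mathcal A$ be the set of pairs $(\pi,v)$ such that $v\in V\setminus Z_g$ is an end of some $g$-split of $\pi$. Give each pair the probability of $\pi$ as its mass. The total mass is at most $n$, and we stop once it is at most $n^{-4}$.

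Suppose that we have not stopped, and put $r=C_0\log n$. A *pattern* is a set $Y\subseteq V$ whose vertices are each marked "before", "at" or "after". A pair $(\pi,v)$ *matches* it if every vertex of $Y$ lies on $\pi$ in the marked position relative to $v$.

Among patterns matched by at least a fraction $(3r)^{-|Y|}$ of $\mathcal A$, choose one with $|Y|$ largest. The empty pattern qualifies, so such a choice exists. Let $\mathcal A'$ be the set of matching pairs. Since $\pi$ contains $Y$ with probability at most $\xi^{-|Y|}$, comparing masses gives

$$n^{-4}(3r)^{-|Y|}\le n\,\xi^{-|Y|}.$$

As $\xi\ge(3r)^2$, we obtain $|Y|\le\kappa$, where $\kappa=10\log n/\log\xi<T$.

A nonempty set $U\subseteq V\setminus Y$ can be marked in $3^{|U|}$ ways. By maximality, it therefore lies on at most a fraction $r^{-|U|}$ of the paths in $\mathcal A'$, counted with repeats. The spread lemma gives pairs $(\pi,v)$ and $(\pi',v')$ in $\mathcal A'$ whose paths share only the vertices of $Y\cup\{o,\partial\}$. Let $S$ and $S'$ be $g$-splits of these paths with ends $v$ and $v'$.

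Suppose that no vertex of $Y$ is marked "at". Let $e$ be the edge of $S$ at $v$, and let $e'$ be the edge of $\pi'\setminus S'$ at $v'$. The monomial $(\pi\setminus S)\cdot S'$ of $f$ uses only edges of $\pi-e$ and $\pi'-e'$. Each of these two graphs consists of a part containing $o$ and a part containing $\partial$. Every shared vertex is on the same side in both, because both pairs match the pattern. So their union has no path from $o$ to $\partial$, contrary to (a).

Some vertex is therefore marked "at". Adding it to $Z_g$ removes all of $\mathcal A'$, which is at least a fraction $(3r)^{-\kappa}$ of $\mathcal A$. We stop within $\lceil5(3r)^\kappa\log n\rceil=\xi^{O(1)}$ rounds. This proves the claim.

*Parsing*: Form a scheme with one entry per gate, in order of evaluation. The entry of $g$ contains all triples drawn from $\{\partial\}$, $Z_g$, and the sets $Z_{g'}$ of the arguments $g'$ of $g$. The symbol $\partial$ stands here for either end of $\pi$. The width is $q=\xi^{O(1)}$. With probability at least $1-1/n$, the conclusion of the claim holds at every gate. We show that the scheme then parses $X$.

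By (b), we can trace the monomial $\pi$ back through the circuit. Discard constant factors, and expand each use of $1/(1-a)$ into successive binary products. This yields a binary tree of edge sets, with root $\pi$ and single edges as leaves. Each internal node is the disjoint union of its children, formed at some gate $g$, and these gates never decrease toward the root.

There is no cancellation. So at a product gate $g$, the two children are splits for the respective arguments of $g$. At a gate $g=1/(1-a)$ they are $g$-splits, since the monomials of $g$ include those of $a$ and are closed under multiplication.

Work up this tree, maintaining a parse tree for each maximal subpath of the current edge set. At a node formed by $g$, join the maximal subpaths of its two children one junction at a time, using the label of $g$. The three vertices in each join are ends of the children, so their triple belongs to the entry of $g$. At the root we have a parse tree of $X$.

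Proposition 1 now gives

$$\frac12\le Cq^2\log^2n\cdot\frac{N+n^2}{n^2T}.$$

Hence $N\ge n^3\xi^{-O(1)}$. $\square$

## 6 Discussion

For $\log\tau=n^{o(1)}$, the best order in which to sum walks costs $m\min\{\tau,n\}\,n^{\pm o(1)}$ gates in the worst case. When $\tau\le n$, Gauss-Jacobi already attains this bound. Large gains from trees, hypertrees or joint planning in that range must come from special structure in the model. When $\tau$ is much larger than $n$, subgraphs adapted to the model reduce the dependence on $\tau$ to a logarithm on every graph, whatever its treewidth.

Several questions remain. Our subgraphs are selected in polynomial time, and it would be useful to select them by local walk-sum calculations within the size bound of Theorem 2. We have no superlinear lower bound for two-dimensional grids, the setting of the main experiments in [1]. We do not know whether Theorem 3 extends to a bound of $mn^{1-o(1)}$ on sparse graphs. Finally, Theorem 2 relies on absolute convergence, and we do not know whether any ordering of walks achieves a similar cost in valid models that are not walk-summable.
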